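# The deterministic complexity of common fixed points of nonexpansive mappings in Hilbert spaces, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and He proved strong convergence of an explicit cyclic algorithm for variational inequalities over the common fixed points of nonexpansive mappings $T_1,\dots,T_N$ on a Hilbert space. We ask how many evaluations of individual mappings are needed to make every residual $\|x-T_ix\|$ at most $\varepsilon$. Assume that $N\ge2$, that a common fixed point lies within distance $R$ of the starting point, and that $K=R/\varepsilon$ exceeds an absolute constant. The classical bound is $O(NK^2)$. We give an explicit deterministic algorithm that uses $O(NK\ln N+K^2\sqrt{N\ln N})$ evaluations. In infinite dimension, every deterministic algorithm needs $\Omega(NK+K^2+\sqrt N K^2/\ln^2K)$ evaluations, and $\Omega(NK^2)$ if its order of evaluation is prescribed. Our algorithm yields a strongly convergent method with the same order of feasibility cost for Lipschitzian, strongly monotone variational inequalities. For affine mappings, and for consistent systems of 1-Lipschitzian convex inequalities, we obtain the deterministic bound $O((NK+K^2)\ln N)$.

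**Key–Words:** Variational inequalities, Nonexpansive mappings, Common fixed points, Oracle complexity, Deterministic algorithms

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $H$, and suppose that $C=\bigcap_{i=1}^N Fix(T_i)$ is nonempty. If $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, then exactly one point $x^*\in C$ satisfies

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$

The projection onto $C$ is usually unavailable, so an algorithm for (1) has to work with the mappings themselves. Yamada's hybrid steepest-descent method [1] and its extension by Tian [2] do this. For a finite family, Zhou and Wang [3] introduced the scheme

$$x_{n+1}=(I-\lambda_n\mu F)T_N^n\cdots T_1^nx_n,\qquad T_i^n=(1-\beta_n^i)I+\beta_n^iT_i. \tag{2}$$

Yang and He showed that its relaxation parameters need not vary slowly.

**Theorem 1** ([4, Theorem 11]) *Let $0<\mu<2\eta/\kappa^2$. Suppose that $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, and that all $\beta_n^i$ lie in one compact subinterval of $(0,1)$. Then the iterates (2) converge strongly to $x^*$.*

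Every step of (2) evaluates all $N$ mappings. We ask whether the cost of satisfying $N$ constraints must be proportional to $N$. The violation of the constraints is measured by

$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$

An *evaluation* submits a pair $(i,x)$ and receives $T_ix$. A deterministic algorithm may choose each pair, and its output, as an arbitrary function of the earlier answers. Let $Q(N,K)$ be the least number of evaluations with which such an algorithm can guarantee $r(x)\le\varepsilon$ for all families with $\operatorname{dist}(x_0,C)\le K\varepsilon$. By translation and scaling, this number does not depend on $x_0$ or $\varepsilon$.

For one mapping, Halpern's iteration [5] gives $Q(1,K)=O(K)$, which is optimal in high dimension [6, 7]. For several mappings, one can evaluate all of them and apply $(I+T_i)/2$ for a most violated index. This is a classical control; see [8] and the recent paper [9]. While $r(x)>\varepsilon$, each step lowers the squared distance to every point of $C$ by at least $\varepsilon^2/4$. Hence

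$$Q(N,K)\le N(4K^2+1). \tag{3}$$

We know of no earlier deterministic bound of smaller order for general nonexpansive mappings. Quantitative results for cyclic and hybrid schemes appear in [10, 11], and [12] obtains rates under error bounds. The randomized methods of [13, 14] can reduce the residual of the average of the $T_i$. The standard passage from that residual to $r$ requires accuracy of order $\varepsilon/(NK)$, so their bounds do not improve (3). For convex inequalities, randomized methods with about $NK^{2/3}+K^2$ evaluations are known [15, 16], but the functions $\|x-T_ix\|$ need not be convex.

Our main result determines $Q(N,K)$ up to logarithmic factors. Throughout, $\Lambda=\ln(2N)$.

**Theorem 2** *There are absolute constants $c,c',K_0>0$ such that, if $H$ is infinite dimensional, $N\ge2$ and $K\ge K_0$, then*

$$c\Big(NK+K^2+\frac{\sqrt N\,K^2}{\ln^2K}\Big)\le Q(N,K)\le c'\big(N\Lambda K+\sqrt{N\Lambda}\,K^2\big). \tag{4}$$

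*A deterministic algorithm whose sequence of indices is fixed in advance needs at least $cNK^2$ evaluations. The upper bound holds in every real Hilbert space.*

For $K\ge\sqrt{N\Lambda}$, this improves on (3) by a factor of order $\sqrt{N/\ln N}$. The same gain holds over the worst case of (2), whatever its parameters. The algorithm stores $O(N)$ vectors and projects only onto balls and intersections of two half-spaces. The two sides of (4) differ by a factor $O(\Lambda+\sqrt\Lambda\ln^2K)$. In particular, we do not determine the best coefficient of $K^2$ when $N$ is fixed and $K\to\infty$.

The upper bound combines two devices. The first makes the averages of the points accepted by $N$ separate tests almost coincide. It draws on multiplier methods for consensus [17], the inner loops of gradient sliding [18], and exponential weights based on Pinelis's hyperbolic cosine inequality [19]. The second is a test whose accepted points have an approximate fixed point as their average. It is a Halpern step whose anchor moves by online gradient descent [20], and its analysis uses the averaging argument behind the transportation formula [21]. Both devices operate in small balls, as do the methods of [15], and the balls are moved by Haugazeau's rule [22]. The lower bounds use resisting oracles [23]. Shift operators appear in the lower bound of [7], and the idea of giving new information only to components that were not evaluated comes from [24].

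Section 2 collects the tools. Section 3 proves the upper bound and applies it to (1). Section 4 proves the lower bounds. Section 5 treats affine mappings, convex inequalities and strict pseudo-contractions.

## 2 Preliminaries

From now on $N\ge2$, and all constants implicit in $O(\cdot)$ are absolute. We write $P_B$ for the metric projection onto a closed convex set $B$. Put $A_i=(I-T_i)/2$. Nonexpansiveness of $T_i$ is equivalent to

$$\langle A_ix-A_iy,x-y\rangle\ge\|A_ix-A_iy\|^2,\quad\forall x,y\in H. \tag{5}$$

Thus $A_i$ is 1-Lipschitzian and $r$ is 2-Lipschitzian.

**Lemma 3** ([22, 25])

*(i) If $(x_n)$ converges weakly to $x$ and $r(x_n)\to0$, then $x\in C$.*

*(ii) A nonexpansive mapping from a subset of the Euclidean space $\mathbb R^3$ into $\mathbb R^3$ has a nonexpansive extension to $\mathbb R^3$.*

**Lemma 4** *Let $B$ be closed and convex, $z\in B$ and $v^+=P_B(v-g)$. Then*

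$$\langle g,v-z\rangle\le\tfrac12\|v-z\|^2-\tfrac12\|v^+-z\|^2+\tfrac12\|g\|^2.$$

**Proof:** Expand the inequality $\|v^+-z\|^2\le\|v-g-z\|^2$. □

Define $h(e)=\tanh(\|e\|)\,e/\|e\|$ for $e\ne0$, and $h(0)=0$.

**Lemma 5** (cf. [19]) *If $e,d\in H$ and $\|d\|\le1$, then*

$$\cosh\|e+d\|\le\big(1+\langle h(e),d\rangle+\|d\|^2\big)\cosh\|e\|.$$

**Proof:** The function $\varphi(t)=\cosh\|e+td\|$ is smooth, and $\varphi'(0)=\langle h(e),d\rangle\varphi(0)$. Put $s=\|e+td\|$ and, when $s>0$, put $b=\langle e+td,d\rangle/s$. For $0\le t\le1$,

$$\varphi''(t)=b^2\cosh s+(\|d\|^2-b^2)\frac{\sinh s}{s}\le\|d\|^2\cosh s\le\|d\|^2\exp(t)\,\varphi(0).$$

The final bound also holds when $s=0$. Now use Taylor's formula and $\int_0^1(1-t)\exp(t)\,dt<1$. □

## 3 Iterative Algorithms

### 3.1 Balancing the constraints

Fix a closed ball $B$ with centre $q$ and radius $\delta>0$, and a number $\rho>0$. A *test* receives a point $v\in B$ and a weight $\alpha\in(0,1]$. It either accepts $v$, or rejects it and returns a continuous affine function $\ell$ such that

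$$\ell\le0\ \text{ on }C,\qquad \ell(v)\ge\rho+\tfrac12\|\nabla\ell\|^2. \tag{6}$$

A test may depend on its earlier calls. Suppose that one test is given for each $i=1,\dots,N$.

**Procedure A.** The parameters are positive integers $m,n$. Start with $v=\xi_0=q$, $e_1=\dots=e_N=0$, and the affine function $\psi=0$. Perform the following steps in rounds $k=1,\dots,m$.

1. Set
$$w_i=\frac{\cosh\|e_i\|}{\sum_j\cosh\|e_j\|},\qquad n_i=\lceil nw_i\rceil,\qquad h_i=h(e_i),\qquad\bar h=\sum_iw_ih_i.$$

2. For $i=1,\dots,N$, call test $i$ at the current $v$ with weight $1/n_i$, until it has accepted $n_i$ times in this round.
   - After a rejection, replace $\psi$ by $\psi+\ell$ and $v$ by $P_B(v-\nabla\ell)$. If $\psi>0$ on $B$, that is, if $\psi(q)>\delta\|\nabla\psi\|$, stop and return $\psi$.
   - After an acceptance, record $v$ and replace it by $P_B(v-s)$, where
$$s=\frac{w_i}{n_i}\big(v-\xi_{k-1}+2\delta(h_i-\bar h)\big).$$

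3. Let $u_i$ be the mean of the $n_i$ points recorded for test $i$ in this round. Put $\xi_k=\sum_iw_iu_i$, and add $(u_i-\xi_k)/(2\delta)$ to $e_i$.

If all rounds are completed, return $x=\frac1m\sum_{k=1}^m\xi_k\in B$.

In a completed run, the points accepted by test $i$ have total weight $m$. Denote their weighted mean by $\bar v_i$.

**Lemma 6** *Procedure A makes at most*

$$m(N+n)+1+\Big(13+\frac{18m}{n}\Big)\frac{\delta^2}{\rho} \tag{7}$$

*calls. If it returns $\psi$, then $\{\psi\le0\}$ contains $C$ and does not meet $B$. If it returns $x$, then*

$$\|\bar v_i-x\|\le\delta\Big(\frac{3\Lambda}{m}+\frac9n\Big),\quad i=1,\dots,N. \tag{8}$$

**Proof:** The assertion about $\psi$ follows from (6) and the stopping rule.

Each vector $s$ has norm at most $6\delta w_i/n_i$. Within one round, therefore,

$$\sum\|s\|\le6\delta,\qquad\tfrac12\sum\|s\|^2\le18\delta^2\sum_i\frac{w_i^2}{n_i}\le\frac{18\delta^2}{n}. \tag{9}$$

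Let $z\in B$. At a rejection, (6) gives

$$\langle\nabla\ell,v-z\rangle-\tfrac12\|\nabla\ell\|^2\ge\rho-\ell(z).$$

Consider any moment of the run, and let $\nu$ be the number of rejections so far. Summing Lemma 4 over all updates of $v$, we get

$$\nu\rho+\sum_{\text{acceptances}}\langle s,v-z\rangle\le\psi(z)+\frac{\delta^2}{2}+\frac{18m\delta^2}{n}. \tag{10}$$

We next bound from below the contribution of a completed round $k$ to this sum. Put $d_i=(u_i-\xi_k)/(2\delta)$. Then $\|d_i\|\le1$ and $\sum_iw_id_i=0$, and also $\sum_iw_i(h_i-\bar h)=0$. The expression $\langle s,v-z\rangle$ is a convex quadratic function of $v$. By Jensen's inequality, the contribution is at least

$$\begin{aligned}&\sum_iw_i\langle u_i-\xi_{k-1}+2\delta(h_i-\bar h),\,u_i-z\rangle\\&\qquad=4\delta^2\sum_iw_i\big(\|d_i\|^2+\langle h_i,d_i\rangle\big)+\langle\xi_k-\xi_{k-1},\xi_k-z\rangle.\end{aligned}$$

Let $\Phi_k$ be the value of $\sum_i\cosh\|e_i\|$ after round $k$, so that $\Phi_k\ge\Phi_0=N$. By Lemma 5 and $\ln(1+t)\le t$, the last expression is at least

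$$4\delta^2\ln\frac{\Phi_k}{\Phi_{k-1}}+\tfrac12\|\xi_k-z\|^2-\tfrac12\|\xi_{k-1}-z\|^2.$$

By (9), an unfinished round contributes at least $-12\delta^2$. If $k$ rounds have been completed, (10) thus yields

$$\nu\rho+4\delta^2\ln\frac{\Phi_k}{N}\le\psi(z)+\Big(13+\frac{18m}{n}\Big)\delta^2,\quad\forall z\in B. \tag{11}$$

At the end of a round, 13 can be replaced by 1.

As long as the stopping rule has not been triggered, some $z\in B$ satisfies $\psi(z)\le0$. Hence (11) bounds $\nu$, apart from a possible last rejection that stops the procedure. Each round has at most $N+n$ acceptances, which proves (7).

In a completed run, (11) also gives

$$\|e_i\|\le\ln(2\Phi_m)\le\Lambda+\frac14+\frac{9m}{2n}.$$

Since $\bar v_i-x=2\delta e_i/m$ and $\Lambda\ge1$, we obtain (8). □

### 3.2 A test for a nonexpansive mapping

It would not suffice to accept $v$ whenever $\|A_iv\|$ is small, because an average of such points can have a much larger residual. We evaluate the mapping at a nearby point instead.

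Let $\sigma>0$ and $D\ge1$, and set

$$\delta=D\sigma,\qquad\lambda=1/D,\qquad\rho=\lambda\sigma^2.$$

Test $i$ keeps an anchor $a_i\in B$, initially $a_i=q$. On receiving $(v,\alpha)$, it computes

$$y=\frac{v+\lambda a_i}{1+\lambda},\qquad g=A_iy.$$

It accepts if

$$\langle g,v-y\rangle+\tfrac12\|g\|^2\le\rho, \tag{12}$$

and then replaces $a_i$ by $P_B(a_i-\alpha g/\lambda)$. Otherwise it leaves $a_i$ unchanged and returns

$$\ell(z)=\langle g,z-y\rangle+\|g\|^2.$$

This function satisfies (6), by (5) and the failure of (12). Each call costs one evaluation.

**Lemma 7** *If the points accepted by this test have total weight $m\ge D$, then their weighted mean satisfies $\|A_i\bar v_i\|\le8\sigma$.*

**Proof:** We have $y\in B$ and $v-y=\lambda(y-a_i)$, so $\|v-y\|\le2\sigma$. At an acceptance, (12) gives $\frac12\|g\|^2\le\sigma^2+2\sigma\|g\|$, and hence $\|g\|\le9\sigma/2$. It also gives

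$$\langle g,y-a_i\rangle\le\sigma^2-\frac{\|g\|^2}{2\lambda}.$$

Let $a_i^+$ be the new anchor. For $z\in B$, Lemma 4 shows that

$$\alpha\langle g,a_i-z\rangle\le\frac\lambda2\big(\|a_i-z\|^2-\|a_i^+-z\|^2\big)+\frac{\alpha^2\|g\|^2}{2\lambda}.$$

As $\alpha^2\le\alpha$, these two inequalities imply

$$\alpha\langle g,y-z\rangle\le\alpha\sigma^2+\frac\lambda2\big(\|a_i-z\|^2-\|a_i^+-z\|^2\big).$$

Sum over the acceptances, taking for $z$ the weighted mean $\bar y$ of the corresponding points $y$. Since $\sum\alpha(y-\bar y)=0$, it follows from (5) that

$$\frac1m\sum\alpha\|g-A_i\bar y\|^2\le\frac1m\sum\alpha\langle g,y-\bar y\rangle\le\sigma^2+\frac{\lambda\delta^2}{2m}\le\frac32\sigma^2.$$

Some accepted $g$ is therefore within $3\sigma/2$ of $A_i\bar y$, so $\|A_i\bar y\|\le6\sigma$. Finally, $\|\bar v_i-\bar y\|\le2\sigma$. □

### 3.3 The main algorithms

**Algorithm B.** Given $x_0$ and $\varepsilon>0$, put $\sigma=\varepsilon/20$, $D_*=\sqrt{N\Lambda}$ and $q_0=x_0$. For $j=0,1,\dots$, run Procedure A with freshly initialized tests from Section 3.2 and

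$$q=q_j,\qquad D=D_j=\min\{2^j,D_*\},\qquad m=\lceil3\Lambda D\rceil,\qquad n=3m.$$

If it returns $x$, stop and output $(x,q_j)$. If it returns $\psi$, let $q_{j+1}$ be the projection of $x_0$ onto

$$\{z:\psi(z)\le0\}\cap\{z:\langle x_0-q_j,z-q_j\rangle\le0\}. \tag{13}$$

The algorithm does not need to know the distance to $C$.

**Theorem 8** *Let $T_1,\dots,T_N$ be nonexpansive with $C\ne\emptyset$, and let $K=\operatorname{dist}(x_0,C)/\varepsilon$. Algorithm B stops after*

$$O\big(N\Lambda(1+K)+\sqrt{N\Lambda}\,K^2\big)$$

*evaluations. Its output $(x,q)$ satisfies*

$$r(x)\le\varepsilon,\qquad\|x-q\|\le D_*\varepsilon/20,\qquad\langle x_0-q,p-q\rangle\le0\quad\forall p\in C. \tag{14}$$

**Proof:** We first estimate the cost of one run of Procedure A. Since $1\le D\le D_*$ and $\Lambda^3\le3N$, we have $m\le4\Lambda D\le7N$. Also $\delta^2/\rho=D^3\le N\Lambda D$. By (7), the run uses at most

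$$m(N+3m)+1+19D^3\le108N\Lambda D \tag{15}$$

evaluations.

If the run returns $x$, then (8) gives $\|x-\bar v_i\|\le2\sigma$. Lemma 7 shows that $\|A_ix\|\le10\sigma$ for every $i$, that is, $r(x)\le\varepsilon$. Moreover $x\in B$, which gives the second assertion in (14).

By induction and the characterization of the metric projection, every set (13) contains $C$, and $\langle x_0-q_j,p-q_j\rangle\le0$ for all $p\in C$. This gives the third assertion in (14), as well as $\|q_j-x_0\|\le K\varepsilon$.

If run $j$ returns $\psi$, then $\|q_{j+1}-q_j\|>D_j\sigma$ by Lemma 6. The second half-space in (13) now yields

$$\|q_{j+1}-x_0\|^2\ge\|q_j-x_0\|^2+D_j^2\sigma^2.$$

Thus the sum of $D_j^2$ over the unsuccessful runs is at most $(20K)^2$, and the algorithm stops.

Among the unsuccessful runs, those with $D_j<D_*$ contribute at most $40K$ to $\sum_jD_j$, because their $D_j$ are distinct powers of two. The others contribute at most $400K^2/D_*$. The final run has $D_j\le1+40K$. Summing (15) proves the bound. □

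We now return to (1). Choose $z_0\in H$, $\varepsilon_0>0$ and $0<\mu<2\eta/\kappa^2$. For $s\ge1$, put $\varepsilon_s=2^{-s}\varepsilon_0$ and define

$$(x_s,z_s)=\text{the output of Algorithm B from }(I-\mu F)z_{s-1}\text{ with tolerance }\varepsilon_s. \tag{16}$$

**Theorem 9** *Let $T_1,\dots,T_N$ be nonexpansive with $C\ne\emptyset$, and let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Put*

$$\tau=\mu(\eta-\mu\kappa^2/2),\qquad R=\max\{\|z_0-x^*\|,\ \mu\|Fx^*\|/\tau\}.$$

*Then the sequence $(x_s)$ in (16) converges strongly to the solution $x^*$ of (1), and $r(x_s)\le\varepsilon_s$. Computing $x_1,\dots,x_s$ takes $s$ evaluations of $F$ and*

$$O\Big(N\Lambda\Big(s+\frac R{\varepsilon_s}\Big)+\sqrt{N\Lambda}\,\frac{R^2}{\varepsilon_s^2}\Big)$$

*evaluations of the $T_i$.*

**Proof:** Put $f=I-\mu F$. Expanding the square gives $\|f(x)-f(y)\|^2\le(1-2\tau)\|x-y\|^2$, so $f$ is $(1-\tau)$-Lipschitzian. The last inequality in (14), with $p=x^*$, implies

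$$\begin{aligned}\|z_s-x^*\|^2&\le\langle f(z_{s-1})-x^*,z_s-x^*\rangle\\&\le(1-\tau)\|z_{s-1}-x^*\|\,\|z_s-x^*\|+\mu\langle Fx^*,x^*-z_s\rangle.\end{aligned} \tag{17}$$

By induction,

$$\|z_s-x^*\|\le\|f(z_{s-1})-x^*\|\le(1-\tau)R+\mu\|Fx^*\|\le R.$$

Every call of Algorithm B therefore starts within distance $R$ of $C$. Summing the bounds of Theorem 8 gives the stated cost.

By (14), $\|x_s-z_s\|\to0$ and $r(z_s)\to0$. Lemma 3(i) places all weak cluster points of the bounded sequence $(z_s)$ in $C$. Hence (1) gives $\limsup_s\langle Fx^*,x^*-z_s\rangle\le0$. If $L=\limsup_s\|z_s-x^*\|$, then (17) yields $L^2\le(1-\tau)L^2$. Thus $L=0$. □

The rate in Theorem 9 concerns feasibility. No rate for $\|x_s-x^*\|$ is asserted.

## 4 Lower Bounds

In this section $H$ is infinite dimensional, $x_0=0$ and $\varepsilon=1/4$. Given a deterministic algorithm, we construct the mappings while answering its requests. We may assume that it uses its whole budget of evaluations.

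To *create a coordinate* means to choose a unit vector orthogonal to all previously chosen vectors and to all points submitted so far. These points include one that is awaiting an answer, and the output if it has been announced. The coordinate is the inner product with the new vector. Thus a submitted point vanishes in every coordinate created after its submission.

Each mapping below changes only finitely many specified coordinates and leaves their orthogonal complement unchanged. In every construction we check that the answer of the final mapping depends only on choices made by the time of answering. The algorithm therefore follows the same run on the completed family.

We also use the following observation. If $T_N$ is a metric projection, then

$$r(T_Nx)\le r(x)+2\|x-T_Nx\|\le3r(x). \tag{18}$$

**Lemma 10** *Suppose that a terminating algorithm evaluates $T_1$ at most $n$ times. There is an affine nonexpansive family with $\operatorname{dist}(0,C)^2\le n+2$ on which its output satisfies $r(x)\ge1/2$.*

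**Proof:** Create $z_1$ at the start, $z_{k+1}$ at the $k$-th request for $T_1$, and $z_{n+2}$ after the output. Let

$$T_1(z_1,\dots,z_{n+2})=(z_{n+2},z_1,\dots,z_{n+1}).$$

Let $T_2$ be the projection onto $\{z_1=1\}$, and let all other mappings be $I$. At the $k$-th request for $T_1$, the coordinates $z_{k+1},\dots,z_{n+2}$ vanish, so the answer involves only existing coordinates.

The point $(1,\dots,1)$ belongs to $C$. The output has $z_{n+2}=0$, and hence $r(x)\ge\max\{|z_1|,|z_1-1|\}\ge1/2$. □

**Lemma 11** *Let $N\ge3$ and $M\ge1$ be integers. For an algorithm making at most $M\lfloor(N-1)/2\rfloor$ evaluations, there is an affine nonexpansive family with $\operatorname{dist}(0,C)\le\sqrt2M$ on which its output satisfies $r(x)\ge1/3$.*

**Proof:** Divide the run into $M$ epochs of equal length, the last ending after the output. Create $b_1$ at the start. At the end of epoch $t$, create $c_t$ and, if $t<M$, also $b_{t+1}$. Let $T_N$ be the projection onto the affine subspace

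$$b_1=\sqrt M,\qquad b_{t+1}=c_t\quad(1\le t<M).$$

For $i<N$, let $T_i$ interchange $b_t$ and $c_t$ for every epoch $t$ in which $T_i$ is not evaluated.

A mapping evaluated in epoch $t$ does not perform interchange $t$, and the coordinates of all later interchanges vanish at the submitted point. Coordinates joined by an equation are created together. All answers are therefore determined in time. The point with all $2M$ coordinates equal to $\sqrt M$ belongs to $C$.

Let $x$ be the output. At $\hat x=T_Nx$ we have $c_M=0$, so $\sum_t(b_t-c_t)=\sqrt M$. Each interchange belongs to at least half of $T_1,\dots,T_{N-1}$. Consequently,

$$\frac1{N-1}\sum_{i<N}\|\hat x-T_i\hat x\|^2\ge\sum_{t=1}^M(b_t-c_t)^2\ge1.$$

Now apply (18). □

In this construction, small errors accumulate along the whole chain. To obtain the factor $\sqrt N$, we add shortcuts that reduce the distance to the start of the chain to $O(\ln M)$. A shortcut must remain undetectable until the chain has been followed to its far end. The following nonlinear mapping makes this possible.

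For $\beta\ge1$ and $0<\phi<1$, put $\theta=2\arctan\phi$ and $\gamma=2\beta\phi+1/\phi$. Define an orthogonal mapping of $\mathbb R^3$ by

$$S_0(b,z,c)=(b\cos\theta+z\sin\theta,\ b\sin\theta-z\cos\theta,\ c).$$

It fixes $(\beta,\beta\phi,\beta)$.

**Lemma 12** *There is a nonexpansive $S_1:\mathbb R^3\to\mathbb R^3$ such that, for $0\le b\le\beta$ and $c\in\mathbb R$,*

$$S_1(b,0,0)=S_0(b,0,0), \tag{19}$$

$$S_1(b,z,c)=(b-\omega,z,c+\omega)\quad\text{if }z\ge\gamma/2, \tag{20}$$

*where $\omega=\min\{1,\max\{0,b-c\}\}$. In particular, $S_1$ fixes $(\beta,\gamma,\beta)$.*

**Proof:** By Lemma 3(ii), it suffices to compare points covered by (19) and (20). Formula (19) is isometric. Formula (20) is nonexpansive because $\omega$ is a nondecreasing 1-Lipschitzian function of $b-c$.

For the remaining case, let $u=(b_0,0,0)$ be as in (19) and $u'=(b,z,c)$ as in (20). Then $\|S_1u\|=\|u\|$ and $\|S_1u'\|\le\|u'\|$. Since $0<\cot\theta\le1/(2\phi)$,

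$$\langle S_1u,S_1u'\rangle-\langle u,u'\rangle=b_0\sin\theta\,(z-b\phi-\omega\cot\theta)\ge0.$$

It follows that $\|S_1u-S_1u'\|\le\|u-u'\|$. □

**Lemma 13** *Let $N\ge3$ and $J\ge1$ be integers. For an algorithm making at most $2^J(N-2)$ evaluations, there is a nonexpansive family with*

$$\operatorname{dist}(0,C)^2\le40(J+1)^22^J\sqrt N \tag{21}$$

*on which its output satisfies $r(x)\ge1/3$.*

**Proof:** Put $M=2^J$, $\beta=2(J+1)$ and $\phi=(\beta\sqrt N)^{-1/2}$. For $1\le t\le M$, let $l_t$ be the largest power of two dividing $t$, and put $\pi(t)=t-l_t$.

Divide the run into $M$ epochs of $N-2$ evaluations, the last ending after the output. Call $t$ *active* during epochs $\pi(t)+1,\dots,t$. At the end of epoch $t$, choose two indices in $\{1,\dots,N-1\}$:

- an index $j(t)$ that was not evaluated in epoch $t$;
- an index $i(t)$ that was evaluated least often while $t$ was active.

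*Coordinates.* For each $t$ we use four coordinates $b_t,c_t,b'_t,c'_t$, and a string of coordinates $z^{t,i}_1,\dots,z^{t,i}_{L(t,i)}$ for each $i<N$. They are created as follows.

- Create $b_t$ at the end of epoch $\pi(t)$ and $b'_t$ at the end of epoch $t-1$. The end of epoch 0 means the start of the run.
- Whenever $T_i$ is requested while $t$ is active, create the next coordinate of the string $z^{t,i}$.
- At the end of epoch $t$, create $c_t$, $c'_t$ and one final coordinate of every string $z^{t,i}$.

By the choice of $i(t)$,

$$\sum_{i<N}L(t,i)\le2Nl_t,\qquad L(t,i(t))\le l_t. \tag{22}$$

Write $z_t^*$ for the final coordinate of $z^{t,i(t)}$, and let $c_0$ denote the constant $\beta$.

*Mappings.* Let $T_N$ be the projection onto the affine subspace

$$b_t=c_{\pi(t)},\qquad b'_t=c_{t-1},\qquad z_t^*=\frac\gamma\beta\,c'_t\qquad(1\le t\le M). \tag{23}$$

For $i<N$, the mapping $T_i$ acts separately on the coordinates belonging to each $t$. It interchanges $b'_t$ and $c'_t$ if $i=j(t)$, and otherwise leaves them unchanged. Write $z=z^{t,i}$, $L=L(t,i)$ and $[b]=P_{[0,\beta]}b$. The new values of $b_t$, $c_t$ and $z$ are

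$$(b_t^+,z_1^+,c_t^+)=S([b_t],z_L,c_t),\qquad z_{k+1}^+=z_k\quad(1\le k<L), \tag{24}$$

where $S=S_1$ if $i=i(t)$ and $S=S_0$ otherwise. These operations are nonexpansive and act on disjoint sets of coordinates, so $T_i$ is nonexpansive.

*Consistency of the answers.* Coordinates connected by (23) are created together, and the inhomogeneous equations involve only coordinates created at the start. Thus every answer for $T_N$ is determined in time.

Consider a request for $T_i$, $i<N$, in epoch $s$, and fix $t$. If $t<s$, everything belonging to $t$ has been chosen. If $t\ge s$, the interchange has no effect: either $t=s$ and $i\ne j(t)$, or both of its coordinates vanish. If $\pi(t)\ge s$, all inputs and outputs of (24) are zero.

It remains to consider (24) when $t$ is active. Suppose that this is the $k$-th request for $T_i$ during the activity of $t$. At the submitted point,

$$z_k=\dots=z_L=c_t=0.$$

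By (19), the answer is the same for $S=S_0$ and $S=S_1$. It changes only $b_t,z_1,\dots,z_k$, all of which exist, and it does not depend on the eventual length $L$. This proves consistency.

*A common fixed point.* Give all $b_t,c_t,b'_t,c'_t$ the value $\beta$. Give all coordinates of $z^{t,i}$ the value $\gamma$ if $i=i(t)$, and the value $\beta\phi$ otherwise. The resulting point $p$ satisfies (23) and is fixed by the interchanges and by (24). Hence $p\in C$. We have

$$(\beta\phi)^2=\frac\beta{\sqrt N},\qquad\gamma^2\le9\beta\sqrt N,\qquad\sum_{t=1}^Ml_t\le M(J+1).$$

Together with (22), these give

$$\|p\|^2\le4M\beta^2+11\beta\sqrt N\,M(J+1)\le10M\beta^2\sqrt N,$$

which is (21).

*The residual of the output.* Suppose that the output satisfies $r(x)<1/3$, and consider the coordinates of $\hat x=T_Nx$. They satisfy (23), and $r(\hat x)<1$ by (18). The coordinate $c_M$ was created after the output and does not occur in (23), so $c_M=0$.

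Let $\chi(t)$ be the number of ones in the binary expansion of $t$. For $1\le t\le M$, we have $\chi(t)=\chi(\pi(t))+1\le J$. We prove by induction that

$$c_t\ge\beta-\chi(t),\quad0\le t\le M. \tag{25}$$

This holds for $t=0$. Assume it for all indices below $t$. The interchange in $T_{j(t)}$ gives $|b'_t-c'_t|<1$. Therefore

$$c'_t>c_{t-1}-1\ge\beta-J-1=\beta/2,$$

and $z_t^*>\gamma/2$. Formula (20) now applies to $T_{i(t)}$. Since this mapping changes $c_t$ by less than 1,

$$c_t>[b_t]-1=[c_{\pi(t)}]-1\ge\beta-\chi(\pi(t))-1.$$

This proves (25). In particular $c_M>0$, a contradiction. □

**Proof of Theorem 2:** The upper bound is Theorem 8. For the lower bounds, the permitted distance from $0$ to $C$ is $K/4$.

By Lemma 10, an algorithm that never evaluates $T_1$ more than $K^2/16-2$ times fails on some family. This proves $Q=\Omega(K^2)$. The same holds for every other index, by relabelling. A sequence of indices fixed in advance must therefore contain each index more than $K^2/16-2$ times, which proves the bound $\Omega(NK^2)$.

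For $N=2$, the bound $\Omega(K^2)$ already covers all terms on the left of (4). Let $N\ge3$. Lemma 11 with $M=\lfloor K/6\rfloor$ gives $Q=\Omega(NK)$.

Finally, take the largest integer $J\ge1$ such that

$$640(J+1)^22^J\sqrt N\le K^2.$$

If it exists, then $J=O(\ln K)$, and Lemma 13 gives

$$Q(N,K)>2^J(N-2)\ge\frac{(N-2)K^2}{1280(J+2)^2\sqrt N}=\Omega\Big(\frac{\sqrt N\,K^2}{\ln^2K}\Big).$$

If it does not exist, then $\sqrt NK^2<5120N$, and the required term is covered by $\Omega(NK)$. □

## 5 Extensions

The test of Section 3.2 was needed because residuals are not convex in general. When they are convex, Procedure A alone gives a smaller bound. In part (ii) below, an evaluation returns the value and one subgradient of one function.

**Theorem 14** *Let $R\ge\varepsilon>0$ be given, put $K=R/\varepsilon$, and suppose that $\operatorname{dist}(x_0,C)\le R$. Each of the following tasks has a deterministic algorithm using $O(\Lambda(NK+K^2))$ evaluations.*

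*(i) The $T_i$ are affine and nonexpansive, $C=\bigcap_iFix(T_i)$, and a point with $r(x)\le\varepsilon$ is required.*

*(ii) The functions $f_1,\dots,f_N:H\to\mathbb R$ are convex and 1-Lipschitzian, $C=\bigcap_i\{f_i\le0\}$, and a point with $\max_if_i(x)\le\varepsilon$ is required.*

**Proof:** Put $\sigma=\varepsilon/6$ and $D=R/\sigma$. Run Procedure A once, with

$$q=x_0,\qquad\delta=R,\qquad\rho=\sigma^2/2,\qquad m=\lceil3\Lambda D\rceil,\qquad n=\lceil9D\rceil.$$

In case (i), put $f_i(v)=\|A_iv\|$, which is convex and 1-Lipschitzian. In both cases, test $i$ accepts when $f_i(v)\le\sigma$. Otherwise it returns, respectively,

$$\ell(z)=\langle A_iv,z-v\rangle+\|A_iv\|^2\qquad\text{or}\qquad\ell(z)=\sigma\big(f_i(v)+\langle g,z-v\rangle\big),\quad g\in\partial f_i(v).$$

Both functions satisfy (6), which is the only property of $C$ and of the tests used in Lemma 6.

Since $B$ meets $C$, the procedure returns a point $x$. Convexity gives $f_i(\bar v_i)\le\sigma$, and (8) gives $\|x-\bar v_i\|\le2\sigma$. Hence $f_i(x)\le\varepsilon/2$ for every $i$, which suffices in both cases. The count follows from (7). □

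The families in Lemmas 10 and 11 are affine. For infinite-dimensional $H$ and $K\ge K_0$, part (i) is therefore optimal up to the factor $\Lambda$. Comparing it with Theorem 2 shows that nonlinearity accounts for the factor $\sqrt N$.

Finally, Theorem 9 covers the other problems treated in [4], through the reductions used there. If $g$ is $L$-Lipschitzian, $\gamma\ge0$ and $\gamma L<\mu\eta$, then Tian's operator $\mu F-\gamma g$ is Lipschitzian and strongly monotone, and may take the place of $F$. If $S_i$ is a $\gamma_i$-strict pseudo-contraction, then $T_i=\gamma_iI+(1-\gamma_i)S_i$ is nonexpansive and has the same fixed points. When the $S_i$ have a common fixed point, Theorems 8 and 9 thus apply with $r(x)=\max_i(1-\gamma_i)\|x-S_ix\|$.
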